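\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\SetKwProg{Function}{function}{}{end}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ch}{\mathcal{A}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Faster Sound Bounds for\\ Sparse Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sound value iteration encloses the reachability probabilities and expected
rewards of a contracting Markov decision process (MDP) without being given
initial bounds. Its number of iterations can be proportional to the horizon $H$,
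the maximal expected time to absorption. Linear programming depends only
logarithmically on $H$, but its fastest known algorithms use dense matrices. We
compute sound bounds of width $\eps$, again without initial bounds, using
$\Ot(m\,p^{3/4}n^{1/4}\log(H/\eps))$ exact arithmetic operations in expectation
and $\Ot(m)$ stored numbers. Here $n$, $p$, and $m$ count states, state-action
pairs, and transitions, and rewards lie in $[-1,1]$. For MDPs with $O(n)$
transitions this is $\Ot(n^2\log(H/\eps))$, which lowers the exponent of $n$ in
the best bounds from linear programming. The proof rests on a spectral estimate:
each Newton system on the central path of an MDP is well preconditioned, up to
few eigenvalues, by a single Markov chain.
\end{abstract}

\section{Introduction}

Markov decision processes (MDPs)~\cite{Put94} describe systems in which a
controller and chance take turns. They are the standard model for planning under
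uncertainty and for the verification of randomized protocols. Most quantitative
questions about them reduce to computing an optimal reachability probability or
an optimal expected reward~\cite{BK08}. The MDPs that arise in verification tend
to be large and sparse: a typical state has few actions, each with few successors.

Model checkers exploit sparsity by using value iteration, which only sweeps over
the transitions. Its usual stopping rule gives no error guarantee. Interval
iteration~\cite{HM18,BCC14,BKL17} repairs this by iterating a lower and an upper
bound, both of which must be initialized. Quatmann and Katoen~\cite{QK18} showed
that initial bounds are unnecessary. Their \emph{sound value iteration} derives
both bounds from step-bounded quantities, and it terminates with an
$\eps$-approximation on every \emph{contracting} MDP, i.e., every MDP in which
absorption is almost sure under all schedulers. Later work guesses and verifies
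upper bounds~\cite{HK20} and extends the approach to games and end
components~\cite{AKW24}.

The price of soundness is that slow convergence can no longer be ignored. Sound
value iteration may need a number of sweeps proportional to the \emph{horizon}
$H$, the maximal expected number of steps before absorption, and $H$ can be
exponential in the number $n$ of states. Chatterjee \emph{et al.}~\cite{CJSS25}
obtain subexponentially many updates for Markov chains (MCs). For MDPs, linear
programming gives a logarithmic dependence on $H$. The fastest known solvers,
however, maintain dense matrices. Even on MDPs with $O(n)$ transitions, the
exponent of $n$ in their bounds is either $5/2$~\cite{LS15,BLL21} or at least
$\max(\omega,2+\frac1{18})$~\cite{CLS21,JSWZ21}, where $\omega$ is the exponent
of matrix multiplication.

This paper keeps the guarantees of sound value iteration and lowers this exponent
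to two. \emph{For a contracting MDP with $O(n)$ transitions and rewards in
$[-1,1]$, sound bounds of width $\eps$ can be computed with
$\Ot(n^2\log(H/\eps))$ arithmetic operations in expectation, in nearly linear
memory, and without initial bounds.} Thus the whole computation costs about as
much as $n\log(H/\eps)$ sweeps. The notation $\Ot$ hides powers of the logarithm
of the number of transitions and nothing else. Theorem~\ref{thm:main} gives the
bound for arbitrary density. We count exact arithmetic operations and make no
claim about bit complexity.

Our algorithm is an interior point method. Each point on its path describes a
randomized scheduler and hence an MC, which we use to precondition the Newton
system. The analysis splits the preconditioned matrix into
\begin{enumerate}[(i)]
\item a part of rank at most $k$, belonging to $k$ randomly selected states, and
\item a part controlled by the number of \emph{distinct} states that the
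  time-reversed MC visits before it meets a selected state.
\end{enumerate}
The number in (ii) is at most $n/k$ on average, however long the walk takes. As a
result, $O(\sqrt n)$ conjugate gradient iterations suffice for each Newton system
of a sparse MDP.

Several ingredients are known. The path-following scheme is
classical~\cite{Ren88,RV92,NN94}, and preconditioners built from a basis of the
linear program are studied in~\cite{MOT04}. Daitch and Spielman~\cite{DS08}
combined path following with fast Laplacian solvers for generalized flows. Their
Newton matrices are M-matrices, which fails in general for actions with two
successors. We solve the MCs with the algorithm of Cohen \emph{et
al.}~\cite{CKK18}. Stopping paths or walks at random vertices is a familiar
device~\cite{UY91,DGGP19,GY25}, and so is the fact that conjugate gradients
tolerate a few large eigenvalues~\cite{AL86,SW09}. To our knowledge, the spectral
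estimate for MDPs (Theorem~\ref{thm:spectrum}) and the resulting running time are
new.

\section{Preliminaries}

We write $x[i]$ for an entry of a vector $x$ and $\one$ for the all-ones vector.
Inequalities, absolute values, products, and quotients of vectors are taken
entrywise. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the induced norms and
$\|\cdot\|_F$ is the Frobenius norm. An \emph{operation} is an exact addition,
subtraction, multiplication, division, or comparison of reals, a memory access,
or a coin flip.

\subsection{Models and Objectives}

We merge all states whose value is known in advance, such as the goal states,
into one absorbing state $\bot$.

\begin{definition}[MDP]
An \emph{MDP} consists of a finite nonempty set $V$ of states, a further state
$\bot$, and pairwise disjoint, finite, nonempty sets $\Ch(s)$ of \emph{choices}
for $s\in V$. Each choice $a\in\Ch=\bigcup_{s}\Ch(s)$ has a probability
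distribution $P(a,\cdot)$ on $V\cup\{\bot\}$ and a reward $r[a]\in[-1,1]$.
\end{definition}

A choice is thus a state-action pair, and $s(a)$ denotes its state. Let $n=|V|$
and $p=|\Ch|$, and let $m$ be the number of pairs $(a,t)$ with $P(a,t)>0$, so
that $n\le p\le m$. Other rewards are accommodated by scaling.

As in~\cite{QK18}, we assume that the MDP is \emph{contracting}: $\bot$ is reached
almost surely from every state under every scheduler. Let $v^*[s]$ be the maximal
expected reward collected from $s$ before reaching $\bot$. A \emph{positional
scheduler} $\sigma$ selects one choice $\sigma(s)\in\Ch(s)$ for each state. We
write $P_\sigma$ for its transition matrix on $V$ and put
$y_\sigma[s]=y[\sigma(s)]$ for $y\in\RR^{\Ch}$. The value of $\sigma$ is
$v^\sigma=(I-P_\sigma)^{-1}r_\sigma$. Some positional scheduler attains $v^*$ in
all states, even if randomized schedulers are admitted~\cite{BT91}. In particular,
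the \emph{horizon} $H\ge1$, the maximum over all states and schedulers of the
expected number of steps to $\bot$, is finite.

The maximal probability to reach a set $G$ is obtained by letting $r[a]$ be the
probability that $a$ enters $G$. For this objective every MDP can be made
contracting by collapsing end components~\cite{HM18,BCC14}. Minimal values are
obtained by negating the rewards.

\subsection{Sound Bounds via Iteration and Linear Programming}

\begin{problem}\label{prob:main}
Given a contracting MDP and $\eps\in(0,\frac12]$, compute $\ell,u\in\RR^V$ with
$\ell\le v^*\le u\le\ell+\eps\one$.
\end{problem}

This includes Problems 1 and 2 of~\cite{QK18}, which concern the initial state
only. After $k$ iterations on an MC, sound value iteration encloses the value of
that state in an interval of width $y_k(u_k-\ell_k)$. Here $y_k$ is the probability
of staying in $V$ for $k$ steps, and the numbers $\ell_k$ and $u_k$ bound the
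values of all states in $V$~\cite[Theorem~1]{QK18}. It stops when the width is
below $2\eps$.

\begin{example}\label{ex:slow}
Consider an MC with initial state $s$ and states $a_0,\dots,a_j,b_0,\dots,b_j$,
each having two equally likely successors. The successors of $s$ are $a_0$ and
$b_0$. For $i<j$, those of $a_i$ are $a_{i+1}$ and $a_0$, and those of $b_i$ are
$b_{i+1}$ and $b_0$. State $a_j$ moves to $s$ or to the goal, and $b_j$ moves to
$s$ or to a failure state. The goal is reached with probability $3/4$ from each
$a_i$ and $1/4$ from each $b_i$, so $u_k-\ell_k\ge1/2$. At any given time, the
chain is in $\{a_j,b_j\}$ with probability at most $2^{-j}$, so
$y_k\ge1-k2^{-j}$. For $\eps\le1/8$, sound value iteration therefore needs more
than $2^{j-1}$ iterations, while $H=\Theta(2^j)$.
\end{example}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that solves Problem~\ref{prob:main} for every
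contracting MDP with rewards in $[-1,1]$ and also returns a positional scheduler
$\sigma$ with $v^\sigma=\ell$. Its output is always correct, and it is given no
bound on $H$ or $v^*$. It stores $\Ot(m)$ numbers, and its expected number of
operations is
\[
  \Ot\big(m\,p^{3/4}\,n^{1/4}\,\log(H/\eps)\big).
\]
\end{theorem}

For $p=O(n)$ the bound is $\Ot(mn\log(H/\eps))$. We work with the usual linear
program, which minimizes $\one^\T v$ subject to $Av\ge r$. The matrix
$A\in\RR^{\Ch\times V}$ is given by
\[
  (Av)[a]=v[s(a)]-\sum_{t\in V}P(a,t)\,v[t].
\]
It has full column rank, since it contains $I-P_\sigma$ as a submatrix. Every
feasible vector yields sound bounds.

\begin{lemma}\label{lem:bounds}
If $z=Av-r\ge0$, then every positional scheduler $\sigma$ satisfies
$v^\sigma\le v^*\le v\le v^\sigma+H\|z_\sigma\|_\infty\one$.
\end{lemma}
\begin{proof}
We have $v-v^\sigma=(I-P_\sigma)^{-1}z_\sigma$, and $(I-P_\sigma)^{-1}$ is
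nonnegative with row sums at most $H$. This gives the last inequality. The same
identity for an optimal scheduler gives $v^*\le v$. \qed
\end{proof}

\begin{definition}[Flux]
A \emph{flux} is a vector $x\in\RR^{\Ch}$ with $x>0$ and $A^\T x=\one$.
\end{definition}

With $\bar x[s]=\sum_{a\in\Ch(s)}x[a]$, the equation $A^\T x=\one$ reads
\begin{equation}\label{eq:flux}
  \bar x[t]=1+\sum_{a\in\Ch}x[a]\,P(a,t)\qquad(t\in V).
\end{equation}
A flux defines the randomized scheduler that takes $a$ with probability
$x[a]/\bar x[s(a)]$. Let $P_x$ be the transition matrix of the resulting MC on
$V$. Then $\bar x^\T=\one^\T(I-P_x)^{-1}$, and hence
\begin{equation}\label{eq:range}
  1\le\bar x[s]\le nH\qquad(s\in V).
\end{equation}

\subsubsection{Conjugate Gradients.}
We use the following standard facts~\cite{Saad03}. Let $N$ and $C$ be symmetric
positive definite $n\times n$ matrices, and put $\|w\|_N=\sqrt{w^\T Nw}$. An
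iteration of the conjugate gradient method for $Nw=g$ with preconditioner $C$
takes one product with each of $N$ and $C$ and $O(n)$ further operations. The
method stores $O(1)$ vectors. Starting from zero, the $j$-th iterate satisfies
\begin{equation}\label{eq:cg}
  \|w_j-N^{-1}g\|_N\le\max_\lambda|q(\lambda)|\cdot\|N^{-1}g\|_N
\end{equation}
for every polynomial $q$ of degree at most $j$ with $q(0)=1$, where $\lambda$
ranges over the eigenvalues of $CN$. In particular, the solution is exact after
at most $n$ iterations. By passing to the normal equations, we can thus solve a
nonsingular $n\times n$ system with $O(mn)$ operations whenever products with its
matrix and the transpose cost $O(m)$. We call this an \emph{exact solve}.

\section{Preconditioning with MCs}\label{sec:mc}

Fix a flux $x$ and let $X=\diag(x)$. Interior point methods have to solve linear
systems in $A^\T X^2A$. We compare this matrix with the matrix
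\[
  L=\diag(\bar x)\,(I-P_x)
\]
of the MC defined by $x$. Row $s$ of $L$ is the sum of the rows of $XA$ that belong
to $\Ch(s)$. Let $D$ be the diagonal matrix with entries $|\Ch(s)|$ for $s\in V$.
The speed of our algorithm comes from the next theorem, whose bounds involve
neither the flux nor the transition probabilities.

\begin{theorem}\label{thm:spectrum}
Let $x$ be a flux of a contracting MDP, let $M=XAL^{-1}$, and let
$\lambda_1\ge\dots\ge\lambda_n$ be the squared singular values of $MD^{1/2}$. Then
\[
  \lambda_n\ge1\qquad\text{and}\qquad
  \lambda_{2k}\le\frac{4pn}{k^2}\quad\text{for all integers }1\le k\le n/2.
\]
\end{theorem}

We first interpret the entries of $M$ in terms of a random walk, then deduce the
theorem, and finally turn it into a solver.

\subsection{Walking Backwards}

The \emph{backward walk} moves as follows. In state $t$ it picks a choice
$a\in\Ch$ with probability $x[a]P(a,t)/\bar x[t]$ and goes to $s(a)$.
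By~\eqref{eq:flux}, probability $1/\bar x[t]$ is left over, and with this
probability the walk ends. Its transition matrix $Q$ satisfies
$L^\T=\diag(\bar x)(I-Q)$.

Let $R\subseteq V$ and $W=V\setminus R$. We also stop the walk as soon as it has
arrived in $R$. Let $h_R(t,s)$ be the probability that this stopped walk, started
in $t$, visits $s$. Its first and last states count as visited. Let $\Gamma_R$ be
the inverse of the principal submatrix of $L$ on $W$, padded with zeros to a
$V\times V$ matrix, and put $M_R=XA\Gamma_R$. Then $M_\emptyset=M$.

\begin{lemma}\label{lem:entries}
For all $s,t\in V$ we have $\sum_{a\in\Ch(s)}|M_R(a,t)|\le2h_R(t,s)$.
\end{lemma}
\begin{proof}
The columns of $M_R$ in $R$ vanish, so let $t\in W$. For the stopped walk from
$t$, let $\mathit{vis}(t,s')$ be the expected number of visits to $s'\in W$, and
let $\mathit{use}(t,a)$ be the expected number of times that it picks $a$. From
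$L^\T=\diag(\bar x)(I-Q)$ we obtain
$\Gamma_R(s',t)=\mathit{vis}(t,s')/\bar x[s']$, and therefore
\[
  \sum_{s'\in W}x[a]\,P(a,s')\,\Gamma_R(s',t)=\mathit{use}(t,a).
\]
If $s\in R$, then $M_R(a,t)=-\mathit{use}(t,a)$ for $a\in\Ch(s)$. Picking such a
choice stops the walk in $s$, so the sum in the lemma equals $h_R(t,s)$.

Now let $s\in W$. For $a\in\Ch(s)$ we have
\begin{equation}\label{eq:entry}
  M_R(a,t)=\frac{x[a]}{\bar x[s]}\,\mathit{vis}(t,s)-\mathit{use}(t,a).
\end{equation}
We treat $t=s$ first. Since $L=\diag(\bar x)(I-P_x)$, the number
$\bar x[s]\,\Gamma_R(s',s)$ is the expected number of visits to $s$ that the MC
$P_x$, started in $s'$, makes before leaving $W$. It is nonnegative and largest
for $s'=s$. Hence
\[
  M_R(a,s)=x[a]\Big(\Gamma_R(s,s)-\sum_{s'\in W}P(a,s')\,\Gamma_R(s',s)\Big)\ge0.
\]
These numbers sum to $(L\Gamma_R)(s,s)=1$ over $a\in\Ch(s)$, which proves the claim
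for $t=s$.

For $t\ne s$, let $q_a$ be the probability that the walk visits $s$ and first
arrives there by picking $a$. Then $\sum_{a\in\Ch(s)}q_a=h_R(t,s)$. No choice of
$\Ch(s)$ is picked earlier, because each of them leads to $s$. Applying the Markov
property at the first visit to $s$ in~\eqref{eq:entry} gives
\[
  M_R(a,t)=h_R(t,s)\,M_R(a,s)-q_a .
\]
Summing absolute values over $a\in\Ch(s)$ yields at most $2h_R(t,s)$. \qed
\end{proof}

Both terms in~\eqref{eq:entry} can be exponentially large. Repeated visits cancel
in their difference, which is bounded in terms of the first entrance into $s$
alone. First entrances play a similar role in the Aldous--Broder construction of
random spanning trees~\cite{Ald90,Bro89}.

\subsection{Bounding the Spectrum}

Since only distinct states count, a random set $R$ stops the walk early.

\begin{proposition}\label{prop:frob}
For every $1\le k\le n$ there is a set $R$ of $k$ states with
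$\|M_RD^{1/2}\|_F^2\le4pn/k$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:entries} and $h_R\le1$, column $t$ of $M_R$ satisfies
\[
  \sum_{a\in\Ch}M_R(a,t)^2\le\sum_{s\in V}\big(2h_R(t,s)\big)^2
  \le4\sum_{s\in V}h_R(t,s).
\]
The last sum is the expected number of distinct states on the stopped walk from
$t$. Choose $R$ uniformly among the sets of size $k$, independently of the
unstopped walk. List the states of the unstopped walk in the order of their first
visits, and append the other states in a fixed order. The stopped walk visits no
state that comes after the first element of $R$ in this list. The expected
position of that element is $(n+1)/(k+1)\le n/k$. The expectation of
$\|M_RD^{1/2}\|_F^2$ is thus at most $\sum_t|\Ch(t)|\cdot4n/k=4pn/k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:spectrum}]
For $y\in\RR^V$, the entries of $MD^{1/2}y$ in $\Ch(s)$ sum to
$(LL^{-1}D^{1/2}y)[s]=|\Ch(s)|^{1/2}y[s]$. By the Cauchy--Schwarz inequality, their
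squares sum to at least $y[s]^2$. Hence $\lambda_n\ge1$.

Take $R$ from Proposition~\ref{prop:frob}. The rows of $I-L\Gamma_R$ in $W$ vanish,
so $M-M_R=M(I-L\Gamma_R)$ has rank at most $k$. Thus $MD^{1/2}$ and $M_RD^{1/2}$
agree on a subspace of codimension at most $k$. By the Courant--Fischer theorem,
$\lambda_{2k}$ is at most the $k$-th largest squared singular value of
$M_RD^{1/2}$. The latter is at most $\|M_RD^{1/2}\|_F^2/k\le4pn/k^2$. \qed
\end{proof}

The set $R$ occurs only in the analysis. The algorithm never computes it.

\subsection{Solving the Newton Systems}

The algorithm knows a flux only approximately, and it cannot afford to invert $L$
exactly. For the rest of the paper we fix
\[
  \nu=2m,\qquad\kappa=100\,\nu^5,\qquad\eta=\kappa^{-4}.
\]
A positive vector $\tilde x$ is \emph{close} to a flux $x$ if
$|x-\tilde x|\le\eta\tilde x$. A \emph{linear circuit} is a straight-line program of
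additions and multiplications by stored constants. It computes a map $y\mapsto Zy$.
Running it in reverse computes $y\mapsto Z^\T y$ at a cost linear in its size,
counting inputs and outputs.

\begin{proposition}\label{prop:inverse}
Given a vector $\tilde x$ that is close to a flux $x$, we can construct with
$\Ot(m)$ operations a linear circuit of size $\Ot(m)$ for a matrix $Z$ such that,
with probability at least $1-1/(200m)$, the matrix $L$ of $x$ satisfies
$\|LZ-I\|_1\le1/(2\nu)$.
\end{proposition}

Appendix~\ref{app:inverse} derives this from the solver of~\cite{CKK18}. The point
of the derivation is that the cost does not depend on $H$. We call $Z$ \emph{good}
if it satisfies the stated inequality.

\begin{theorem}\label{thm:newton}
Let $\tilde x$ be close to a flux, let $Z$ be good, and let $N$ be a positive
multiple of $A^\T\diag(\tilde x)^2A$. For every $g\in\RR^V$, the conjugate gradient
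method with preconditioner $ZDZ^\T$ finds a vector $w$ with
\[
  \|w-N^{-1}g\|_N\le\tfrac15\|N^{-1}g\|_N
\]
within $16\lceil(pn)^{1/4}\rceil$ iterations, each taking $\Ot(m)$ operations.
\end{theorem}
\begin{proof}
By scaling we may assume $N=A^\T\diag(\tilde x)^2A$. For $y\in\RR^V$ we have
\[
  \|D^{-1/2}(LZ-I)D^{1/2}y\|_2\le\frac{\|D^{1/2}y\|_1}{2\nu}
  \le\frac{\sqrt p}{2\nu}\,\|y\|_2\le\tfrac12\|y\|_2 .
\]
In particular, $Z$ is invertible and $ZDZ^\T$ is positive definite. The eigenvalues
of $ZDZ^\T N$ are the squared singular values of
\[
  \diag(\tilde x)AZD^{1/2}
  =\diag(\tilde x/x)\cdot MD^{1/2}\cdot D^{-1/2}LZD^{1/2}.
\]
The singular values of the first factor lie in $[\frac23,\frac43]$, and those of the
last factor lie in $[\frac12,\frac32]$. The $i$-th largest eigenvalue therefore
lies in $[\lambda_i/9,\,4\lambda_i]$.

Let $k=\lceil(pn)^{1/4}\rceil$. If $2k>n$, the method is exact within $16k$
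iterations. Otherwise, Theorem~\ref{thm:spectrum} shows that all eigenvalues lie in
$J=[\frac19,16k^2]$, except for fewer than $2k$ larger ones. The endpoints of $J$
have ratio $(12k)^2$. The Chebyshev polynomial of degree $14k$ for $J$, normalized
to be $1$ at $0$, is thus at most $2\exp(-2\cdot14k/(12k))<\frac15$ in absolute
value on $J$. Multiply it by $1-\lambda/\lambda'$ for each eigenvalue
$\lambda'>16k^2$. These factors lie in $[0,1]$ on $J$. The product has degree at
most $16k$ and vanishes at the large eigenvalues, so~\eqref{eq:cg} applies. \qed
\end{proof}

\section{Sound Bounds for MDPs}\label{sec:mdp}

We now use this solver in a short-step barrier method~\cite{Ren88,RV92}. We give
the analysis in full, since the solver is inexact and works only near a flux.

\subsection{Following the Central Path}

For a positive slack vector $z\in\RR^{\Ch}$ and $\mu>0$, the distance to the central
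path is measured by
\[
  \delta(z,\mu)=\min\big\{\|zx/\mu-\one\|_2 \;:\; x\in\RR^{\Ch},\ A^\T x=\one\big\}.
\]
If $\delta(z,\mu)\le\eta$, then the minimizer $x$ is a flux and $\mu/z$ is close to
it. With $B=\diag(\one/z)A$ and $g=A^\T(\one/z)-\one/\mu$, the constraint on
$e=zx/\mu-\one$ is $B^\T e=-g$. Hence $\delta(z,\mu)^2=g^\T(B^\T B)^{-1}g$, which can
be evaluated by one exact solve.

Algorithm~\ref{alg:step} changes $\mu$ slightly and restores centrality. It keeps
the Newton matrix fixed while doing so, because the intermediate slack vectors
need not be close enough to the path for Theorem~\ref{thm:newton}.

\begin{algorithm}[t]
\Function{$\mathit{step}(v,z,\mu,\mu')$}{
  $B\gets\diag(\one/z)A$;\quad $v'\gets v$;\quad $z'\gets z$\;
  construct $Z$ for $\tilde x=\mu/z$ by Proposition~\ref{prop:inverse}\;
  \For{$i=1,\dots,\lceil\log_2(1/\eta)\rceil$}{
    $g\gets A^\T(\one/z')-\one/\mu'$\;
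    compute $w$ for $N=B^\T B$ and $g$ by Theorem~\ref{thm:newton}\;
    $v'\gets v'+w$;\quad $z'\gets z'+Aw$\;
  }
  \Return $(v',z')$\;
}
\caption{One step along the central path.}
\label{alg:step}
\end{algorithm}

\begin{lemma}\label{lem:step}
Let $z>0$, $\delta(z,\mu)\le\eta$, and $|\mu/\mu'-1|\le1/(50\sqrt p)$. If $Z$ is
good, then Algorithm~\ref{alg:step} returns $z'>0$ with
$\delta(z',\mu')\le\eta/4$.
\end{lemma}
\begin{proof}
Let $x$ attain $\delta(z,\mu)$ and put $q=zx/\mu'$. Then $B^\T q=\one/\mu'$ and
\[
  \|\one-q\|_2\le|\mu/\mu'-1|\,(\sqrt p+\eta)+\eta\le\tfrac1{25}.
\]
Let $\Pi=B(B^\T B)^{-1}B^\T$ be the orthogonal projection onto the range of $B$.
Write the current slack as $z'=z(\one+y)$, where $y=B(v'-v)$, and define
\[
  \rho(y)=\Pi\Big(\frac{\one}{\one+y}-q\Big)=\Pi\big(\one-q+\beta(y)\big)-y .
\]
Here $\beta(t)=t^2/(1+t)$ is applied entrywise. On $[-\frac1{10},\frac1{10}]$ we have
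$|\beta'(t)|=|1-(1+t)^{-2}|\le\frac14$.

The vector $g$ of the algorithm satisfies $BN^{-1}g=\rho(y)$. So an iteration
replaces $y$ by $y^+=y+Bw$, where $\|Bw-\rho(y)\|_2\le\frac15\|\rho(y)\|_2$ by
Theorem~\ref{thm:newton}. Moreover,
\[
  \rho(y^+)=\rho(y)-Bw+\Pi\big(\beta(y^+)-\beta(y)\big).
\]
If $\|y\|_2$ and $\|y^+\|_2$ are at most $\frac1{10}$, it follows that
\[
  \|\rho(y^+)\|_2\le\big(\tfrac15+\tfrac14\cdot\tfrac65\big)\|\rho(y)\|_2
  =\tfrac12\|\rho(y)\|_2 .
\]
Initially $y=0$ and $\|\rho(0)\|_2\le\frac1{25}$. By induction, after $i$ iterations
\[
  \|y\|_2\le\sum_{j=0}^{i-1}\frac65\cdot\frac{2^{-j}}{25}<\frac1{10}
  \qquad\text{and}\qquad\|\rho(y)\|_2\le\frac{2^{-i}}{25}.
\]
In particular, $z'$ stays positive. For the final $y$ put
$x'=(\mu'/z)\big(\one/(\one+y)-\rho(y)\big)$. Then $A^\T x'=\mu'B^\T q=\one$ and
$z'x'/\mu'-\one=-(\one+y)\rho(y)$. Hence
$\delta(z',\mu')\le\frac{11}{10}\cdot\frac{\eta}{25}\le\eta/4$. \qed
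\end{proof}

We group the steps into \emph{epochs}. An epoch moves $\mu$ to $2\mu$ or to $\mu/2$
in $\lceil50\sqrt p\,\rceil$ equally spaced steps. It then checks that the new slack
is positive and, by an exact solve, that its distance $\delta$ for the new value of
$\mu$ is at most $\eta/4$. If the check fails, or if a division by zero occurs, the
epoch is restarted from its input with fresh randomness.

\begin{lemma}\label{lem:epoch}
An epoch that starts with $z>0$ and $\delta(z,\mu)\le\eta$ ends with $z>0$ and
$\delta(z,\mu)\le\eta/4$, and it leaves $z-Av$ unchanged. It takes
$\Ot(m\,p^{3/4}n^{1/4})$ operations in expectation and stores $\Ot(m)$ numbers.
\end{lemma}
\begin{proof}
The first claim is enforced by the check, and every update preserves $z-Av$.
Consecutive values $\mu,\mu'$ satisfy $|\mu/\mu'-1|\le1/(50\sqrt p)$. By
Lemma~\ref{lem:step}, an attempt succeeds if all its matrices $Z$ are good. Given
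that the earlier ones are good, each fails to be good with probability at most
$1/(200m)$. There are at most $51m$ steps, so an attempt succeeds with probability
at least $\frac12$. An attempt consists of $O(\sqrt p)$ steps of cost
$\Ot(m(pn)^{1/4})$ and a check of cost $O(mn)$, where $n\le p^{3/4}n^{1/4}$. Only one
circuit and $O(1)$ vectors are stored at a time. \qed
\end{proof}

\subsection{Starting without Bounds}

A feasible vector $v$ would already be an upper bound on $v^*$, and we are not given
one. We therefore use two phases, as is customary for barrier methods~\cite{NN94}.
Algorithm~\ref{alg:main} starts with artificial rewards $-z_0$ for which $v=0$ is
exactly central. It increases $\mu$ until the slacks are so large that the true
rewards can be substituted. Afterwards it decreases $\mu$ until the bounds of
Lemma~\ref{lem:bounds} are close enough. Neither stopping test refers to $H$.

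\begin{algorithm}[t]
\Input{contracting MDP, precision $\eps$}
\Output{$\ell,u,\sigma$ with $v^\sigma=\ell\le v^*\le u\le\ell+\eps\one$}
compute the flux $x_0$ of the uniform scheduler by an exact solve\;
$z_0\gets\one/x_0$;\quad $z\gets z_0$;\quad $v\gets0$;\quad $\mu\gets1$\;
\While{$\|(z_0+r)/z\|_2>\eta/4$}{
  update $(v,z,\mu)$ by an epoch that doubles $\mu$\;
}
$z\gets Av-r$\label{line:switch}\;
\While{true}{
  for each $s\in V$, let $\sigma(s)$ minimize $z[a]$ over $a\in\Ch(s)$\;
  compute $v^\sigma$ by an exact solve\;
  \lIf{$\|v-v^\sigma\|_\infty\le\eps$}{\Return $(v^\sigma,v,\sigma)$}
  update $(v,z,\mu)$ by an epoch that halves $\mu$\;
}
\caption{Sound bounds for MDPs.}
\label{alg:main}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $P_0$ be the transition matrix on $V$ of the scheduler that selects choices
uniformly. We solve $(I-P_0)^\T\bar x_0=\one$ and put
$x_0[a]=\bar x_0[s(a)]/|\Ch(s(a))|$. This is a flux with $x_0\ge\one/p$. So the
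algorithm starts with $\delta(z,\mu)=0$, and $\|z_0+r\|_2\le2p^{3/2}$.

During the first loop, Lemma~\ref{lem:epoch} maintains $z=z_0+Av>0$ and
$\delta(z,\mu)\le\eta/4$. Let $x$ be the flux attaining $\delta(z,\mu)$.
By~\eqref{eq:range} we have $z[a]\ge\mu/(2x[a])\ge\mu/(2nH)$ for all $a$. The loop
therefore ends at the latest when $\mu\ge16\,nHp^{3/2}/\eta$.

Line~\ref{line:switch} replaces $z$ by $z'=z-(z_0+r)$, where
$\|z'/z-\one\|_2\le\eta/4$. Thus $z'>0$, and the same flux $x$ shows that
\[
  \delta(z',\mu)\le\frac\eta4+\frac\eta4\Big(1+\frac\eta4\Big)\le\eta .
\]
During the second loop, Lemma~\ref{lem:epoch} maintains $z=Av-r>0$ and
$\delta(z,\mu)\le\eta$. Lemma~\ref{lem:bounds} gives $v^\sigma\le v^*\le v$ in every
iteration, so the output is correct regardless of the random choices.

Let $x$ again attain $\delta(z,\mu)$. By~\eqref{eq:range}, every state has a choice
$a$ with $x[a]\ge1/p$ and hence $z[a]\le2p\mu$. Lemma~\ref{lem:bounds} yields
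$\|v-v^\sigma\|_\infty\le2p\mu H$. The second loop thus ends at the latest when
$\mu\le\eps/(2pH)$.

As $1/\eta$ is polynomial in $m$, the two loops together run
$O(\log(mH/\eps))$ epochs. Each epoch is accompanied by at most one further exact
solve, and two more are needed overall. The bounds on operations and memory follow
from Lemma~\ref{lem:epoch}. \qed
\end{proof}

\section{Comparison with Known Bounds}

Table~\ref{tab:compare} compares Theorem~\ref{thm:main} with the fastest
high-accuracy methods that we know of. Each entry is to be multiplied by at least
one factor $\log(H/\eps)$, and ours by exactly one. The exponent $\omega_*$ depends
on bounds for square and rectangular matrix multiplication and satisfies
$\omega_*\ge\max(\omega,2+\frac1{18})$. The first three methods maintain dense
matrices, whereas ours stores $\Ot(m)$ numbers.

\begin{table}[t]
\centering
\caption{Operations for Problem~\ref{prob:main}, omitting logarithmic factors.}
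\label{tab:compare}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Method & General & $m=O(n)$\\
\midrule
Lee and Sidford~\cite{LS15} & $\sqrt n\,(m+n^2)$ & $n^{5/2}$\\
van den Brand \emph{et al.}~\cite{BLL21} & $pn+n^{5/2}$ & $n^{5/2}$\\
Fast matrix multiplication~\cite{CLS21,JSWZ21} & $p^{\omega_*+o(1)}$ & $n^{\omega_*+o(1)}$\\
Theorem~\ref{thm:main} & $m\,p^{3/4}n^{1/4}$ & $n^2$\\
\bottomrule
\end{tabular}
\end{table}

For $p=O(n)$, our bound is the smallest of the four whenever $m=O(n^c)$ with
$c<\min(\omega_*,\frac52)-1$. This includes sparse discounted MDPs, for which $H$ is
the reciprocal of one minus the discount factor. Sound value iteration can take
$\Omega(mH)$ operations by Example~\ref{ex:slow}. For $p=O(n)$, we replace the
factor $H$ by $\Ot(n\log(H/\eps))$.

The improvement does not extend to all instances. Dense MDPs are better served by
the first two methods in the table, and short horizons by value iteration. MCs with
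polynomially bounded horizon can be solved in nearly linear
time~\cite{CKK18,AJSS19}. Recent work also addresses exact solutions of discounted
MDPs~\cite{GST26}, polynomial algorithms for contractions in the maximum
norm~\cite{Fea26}, and strongly polynomial linear programming~\cite{SPLP26}. We are
not aware of a nearly quadratic bound for sparse MDPs from these results. A strongly
polynomial bound is, however, independent of $H$ and $\eps$, which ours is not.

\section{Conclusion}

We showed that sound bounds for a contracting MDP with $O(n)$ choices and rewards in
$[-1,1]$ cost no more, in expectation, than $\Ot(n\log(H/\eps))$ sweeps over its
transitions. No initial bounds and no dense matrices are needed. The result is
theoretical: the algorithm has not been implemented, and our use of conjugate
gradients relies on exact arithmetic. It remains open whether a comparable bound
holds in finite precision, and whether the factor $\log H$ can be removed at the
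same exponent.

\begin{thebibliography}{99}

\bibitem{Put94}
Puterman, M.L.: Markov Decision Processes. Wiley (1994)

\bibitem{BK08}
Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)

\bibitem{HM18}
Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs.
Theor. Comput. Sci. 735 (2018)

\bibitem{BCC14}
Br\'azdil, T., Chatterjee, K., Chmel\'{\i}k, M., Forejt, V.,
K\v{r}et\'{\i}nsk\'y, J., Kwiatkowska, M., Parker, D., Ujma, M.:
Verification of Markov decision processes using learning algorithms. In: ATVA (2014)

\bibitem{BKL17}
Baier, C., Klein, J., Leuschner, L., Parker, D., Wunderlich, S.:
Ensuring the reliability of your model checker: Interval iteration for Markov
decision processes. In: CAV (2017)

\bibitem{QK18}
Quatmann, T., Katoen, J.P.: Sound value iteration. In: CAV (2018). arXiv:1804.05001

\bibitem{HK20}
Hartmanns, A., Kaminski, B.L.: Optimistic value iteration. In: CAV (2020)

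\bibitem{AKW24}
Azeem, M., K\v{r}et\'{\i}nsk\'y, J., Weininger, M.: Sound value iteration for
simple stochastic games. arXiv:2411.11549

\bibitem{CJSS25}
Chatterjee, K., JafariRaviz, M., Saona, R., Svoboda, J.: Value iteration with
guessing for Markov chains and Markov decision processes. arXiv:2505.06769 (2025)

\bibitem{LS15}
Lee, Y.T., Sidford, A.: Efficient inverse maintenance and faster algorithms for
linear programming. In: FOCS (2015)

\bibitem{BLL21}
van den Brand, J., Lee, Y.T., Liu, Y.P., Saranurak, T., Sidford, A., Song, Z.,
Wang, D.: Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time
for dense instances. In: STOC (2021)

\bibitem{CLS21}
Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix
multiplication time. J. ACM 68(1) (2021)

\bibitem{JSWZ21}
Jiang, S., Song, Z., Weinstein, O., Zhang, H.: A faster algorithm for solving
general LPs. In: STOC (2021)

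\bibitem{Ren88}
Renegar, J.: A polynomial-time algorithm, based on Newton's method, for linear
programming. Math. Program. 40 (1988)

\bibitem{RV92}
Roos, C., Vial, J.P.: A polynomial method of approximate centers for linear
programming. Math. Program. 54 (1992)

\bibitem{NN94}
Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex
Programming. SIAM (1994)

\bibitem{MOT04}
Monteiro, R.D.C., O'Neal, J.W., Tsuchiya, T.: Uniform boundedness of a
preconditioned normal matrix used in interior-point methods.
SIAM J. Optim. 15(1) (2004)

\bibitem{DS08}
Daitch, S.I., Spielman, D.A.: Faster approximate lossy generalized flow via interior
point algorithms. In: STOC (2008)

\bibitem{CKK18}
Cohen, M.B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A.B., Sidford, A.:
Solving directed Laplacian systems in nearly-linear time through sparse LU
factorizations. In: FOCS (2018)

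\bibitem{UY91}
Ullman, J.D., Yannakakis, M.: High-probability parallel transitive-closure
algorithms. SIAM J. Comput. 20(1) (1991)

\bibitem{DGGP19}
Durfee, D., Gao, Y., Goranci, G., Peng, R.: Fully dynamic spectral vertex
sparsifiers and applications. In: STOC (2019)

\bibitem{GY25}
Ghadiri, M., Yang, J.: Entrywise approximate matrix inversion.
arXiv:2504.19054 (2025)

\bibitem{AL86}
Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned
conjugate gradient method. Numer. Math. 48 (1986)

\bibitem{SW09}
Spielman, D.A., Woo, J.: A note on preconditioning by low-stretch spanning trees.
arXiv:0903.2816 (2009)

\bibitem{BT91}
Bertsekas, D.P., Tsitsiklis, J.N.: An analysis of stochastic shortest path problems.
Math. Oper. Res. 16(3) (1991)

\bibitem{Saad03}
Saad, Y.: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM (2003)

\bibitem{Ald90}
Aldous, D.J.: The random walk construction of uniform spanning trees and uniform
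labelled trees. SIAM J. Discrete Math. 3(4) (1990)

\bibitem{Bro89}
Broder, A.: Generating random spanning trees. In: FOCS (1989)

\bibitem{AJSS19}
Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A.: Perron--Frobenius theory
in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other
applications. In: SODA (2019)

\bibitem{GST26}
Graur, A., Sidford, A., Tu, T.W.: Randomization for faster exact optimization of
discounted Markov decision processes. arXiv:2606.05110 (2026)

\bibitem{Fea26}
Fearnley, J.: How OpenAI solved the $L_\infty$-norm contraction problem in
polynomial time. arXiv:2612.02217 (2026)

\bibitem{SPLP26}
Strongly polynomial linear programming. Preprint, 24 November 2026.
\url{https://mathcommunity.github.io/oai-math-revised/papers/Strongly-polynomial-linear-programming-November-24-2026/paper.pdf}

\bibitem{CKP17}
Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Rao, A.B., Sidford, A., Vladu, A.:
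Almost-linear-time algorithms for Markov chains and new spectral primitives for
directed graphs. In: STOC (2017)

\end{thebibliography}

\appendix

\section{Inverting the MC Independently of the Horizon}\label{app:inverse}

We prove Proposition~\ref{prop:inverse}. The weights in $L$ can span an arbitrarily
large range. We handle one range of polynomial width at a time, contracting heavier
edges and ignoring lighter ones. This way of reducing the condition number is known
for Laplacian systems, see, e.g.,~\cite{CKP17}. We need a version that is linear,
controls the unweighted residual, and tolerates inexact weights.

\subsubsection{Eulerian Graphs.}
Consider a directed multigraph with positive edge weights $f_e$. For a vector
$\varphi$ on its vertices and an edge $e=(s,t)$, put
$\nabla_e\varphi=\varphi[s]-\varphi[t]$. The \emph{Laplacian} $\Lap$ is given by
$(\Lap\varphi)[s]=\sum_{e=(s,t)}f_e\nabla_e\varphi$, where the sum is over the edges
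leaving $s$. The graph is \emph{Eulerian} if incoming and outgoing weights agree at
each vertex. Connectivity always refers to the underlying undirected graph.

\begin{lemma}\label{lem:level}
For every edge $e$ of an Eulerian graph and every $\varphi$, there is a set $S$ of
the form $\{\varphi\ge\theta\}$ or $\{\varphi>\theta\}$ with
$f_e|\nabla_e\varphi|\le\sum_{s\in S}(\Lap\varphi)[s]$.
\end{lemma}
\begin{proof}
Let $S$ be such a set and $\chi$ its indicator. As the graph is Eulerian, the sum of
$f_{e'}\nabla_{e'}\big((\varphi-\theta\one)\chi\big)$ over all edges $e'$ is zero.
Subtracting this sum gives
\[
  \sum_{s\in S}(\Lap\varphi)[s]
  =\sum_{e'=(s,t)}f_{e'}\,(\varphi[t]-\theta)\,(\chi[t]-\chi[s]).
\]
All terms on the right are nonnegative. For $e=(s,t)$ take $\theta=\varphi[s]$. Let
$S=\{\varphi\ge\theta\}$ if $\varphi[t]<\theta$, and $S=\{\varphi>\theta\}$ otherwise.
Then the term of $e$ equals $f_e|\nabla_e\varphi|$. \qed
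\end{proof}

We use the Eulerian solver of Cohen \emph{et al.} It computes a sparse approximate
LU factorization and applies a fixed number of Richardson iterations preconditioned
by it. Once the factorization is fixed, it is a linear circuit.

\begin{theorem}[\cite{CKK18}]\label{thm:ckk}
Let $\Lap$ be the Laplacian of a connected Eulerian graph with $k$ edges whose
weights differ by at most a factor $\Lambda$. Let $U=(\Lap+\Lap^\T)/2$ and
$0<\xi<\frac12$. With $k\log^{O(1)}(k\Lambda/\xi)$ operations one can construct a
linear circuit for a matrix $Y_0$ such that, with probability at least $\frac23$,
\[
  \|Y_0b-\Lap^\dagger b\|_U\le\xi\,\|\Lap^\dagger b\|_U
  \qquad\text{for all }b\text{ with }\one^\T b=0,
\]
where $\Lap^\dagger$ is the pseudoinverse.
\end{theorem}

\begin{corollary}\label{cor:ckk}
Suppose in addition that $k$ and $\Lambda$ are polynomially bounded in $\nu$. Let $F$
arise from $\Lap$ by deleting the row and column of one vertex. With
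$k\log^{O(1)}\nu$ operations one can construct a linear circuit for a matrix $Y$ that
satisfies $\|FY-I\|_1\le1/\kappa$ with probability at least $1-1/(100\nu^2)$.
\end{corollary}
\begin{proof}
Extend the input at the deleted vertex so that it sums to zero, apply $Y_0$, and
shift the result so that it vanishes at that vertex. This defines $Y$. Scale the
smallest weight to $1$. Then $\|\Lap\|_2$ and the reciprocal of the smallest
positive eigenvalue of $U$ are polynomial in $\nu$. So the guarantee of
Theorem~\ref{thm:ckk} implies $\|FY-I\|_1\le\nu^{O(1)}\xi$.

To amplify the success probability, put $\tau=1/(k\kappa)$. Accept $Y$ if
$\|(FY-I)y\|_\infty\le\tau$ for $O(\log\nu)$ random sign vectors $y$. For a suitable
$\xi=\nu^{-O(1)}$, a successful construction is always accepted. If an entry of
$FY-I$ exceeds $\tau$ in absolute value, each test rejects with probability at least
$\frac12$. Otherwise $\|FY-I\|_1\le1/\kappa$, since $F$ has at most $k$ rows. Thus
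$O(\log\nu)$ independent trials suffice. \qed
\end{proof}

\subsubsection{The Graph of a Flux.}
Let $\tilde x$ be close to the flux $x$. We form a graph on $V\cup\{\bot\}$. Each pair
$(a,t)$ with $P(a,t)>0$ gives an edge from $s(a)$ to $t$ of weight
$f_e=x[a]P(a,t)$. Each $t\in V$ gives an edge from $\bot$ to $t$ of weight $1$. This
graph is connected, has at most $\nu$ vertices and at most $\nu$ edges, and is
Eulerian by~\eqref{eq:flux}. From now on $\Lap$ denotes its Laplacian. If
$\varphi[\bot]=0$, then $\Lap\varphi$ agrees on $V$ with $L$ applied to the
restriction of $\varphi$ to $V$. Replacing $x$ by $\tilde x$ gives known weights
$\tilde f_e$ with $|f_e-\tilde f_e|\le\eta\tilde f_e$.

Put $K=\kappa^2$, so that $\eta=K^{-2}$. Let $\theta_1$ be the smallest weight
$\tilde f_e$, and let $\theta_{j+1}$ be the smallest weight $\tilde f_e$ that is at
least $K\theta_j$, as long as there is one. This gives $J\le\nu$ thresholds. Let
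$\Part_j$ be the partition of the vertices into the components of the edges with
$\tilde f_e\ge\theta_j$, and let $\Part_{J+1}$ consist of singletons. Then $\Part_1$ has
one part and $\Part_{j+1}$ refines $\Part_j$. \emph{Window $j$} consists of the edges
with $\theta_j/K\le\tilde f_e<K\theta_j$. Every edge lies in at most two windows.

The \emph{nodes} of stage $j$ are the parts of $\Part_{j+1}$ that contain an endpoint
of an edge in window $j$. The edges of the window, with weights $\tilde f_e$, form a
graph on these nodes. Let $\Lap_j$ be its Laplacian, and put
\[
  \gamma_j=4\nu\theta_j/K,\qquad F_j=\Lap_j+\gamma_jI .
\]
Within stage $j$, let $\hat f_e=\tilde f_e$ for edges in the window and $\hat f_e=0$
for all others. An edge between different parts of $\Part_{j+1}$ has
$\tilde f_e<K\theta_j$. Whether or not it lies in the window, it satisfies
\begin{equation}\label{eq:weights}
  |f_e-\hat f_e|\le2\theta_j/K .
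\end{equation}
The weights $f$ are balanced across the boundary of every part. Hence the outgoing
minus the incoming $\hat f$-weight of a node $C$ is a number $\iota[C]$ with
$|\iota[C]|\le\gamma_j/2$.

This has two consequences. First, add a new vertex with an edge of weight $\gamma_j$
from each node $C$ and an edge of weight $\gamma_j+\iota[C]$ to $C$. The result is a
connected Eulerian graph whose weights differ by a factor polynomial in $\nu$, and
$F_j$ is its Laplacian without the new vertex. Corollary~\ref{cor:ckk} therefore
provides circuits $Y_j$ with $\|F_jY_j-I\|_1\le1/\kappa$. This holds for all $j$
simultaneously with probability at least $1-1/(100\nu)=1-1/(200m)$, and we assume it
from now on. Second, for every vector $\psi$ on the nodes,
\begin{equation}\label{eq:energy}
\begin{aligned}
  \psi^\T F_j\psi
  &=\frac12\sum_e\hat f_e(\nabla_e\psi)^2
    +\sum_C\Big(\gamma_j+\frac{\iota[C]}2\Big)\psi[C]^2\\
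  &\ge\frac12\sum_e\hat f_e(\nabla_e\psi)^2+\frac{\gamma_j}2\|\psi\|_2^2 .
\end{aligned}
\end{equation}
In particular, $\|F_j^{-1}\|_2\le2/\gamma_j$.

\subsubsection{The Circuit.}
Given $y\in\RR^V$, extend it to a vector $b$ on $V\cup\{\bot\}$ with $\one^\T b=0$, so
that $\|b\|_1\le2\|y\|_1$. Start with $\varphi=0$ and $\rho=b$. Stage
$j=1,\dots,J$ does the following.
\begin{enumerate}
\item For each node $C$ compute $\hat\rho[C]=\sum_{s\in C}\rho[s]$, and put
  $\psi=Y_j\hat\rho$.
\item Regard $\psi$ as a vector on the vertices that is constant on each node and zero
  elsewhere, and add it to $\varphi$.
\item For each edge $e=(s,t)$ in window $j$, subtract $\tilde f_e\nabla_e\psi$ from
  $\rho[s]$.
\item For each node $C$, subtract the current sum $\sum_{s\in C}\rho[s]$ from the entry
  of $\rho$ at one fixed vertex of $C$.
\end{enumerate}
The output is $(Zy)[s]=\varphi[s]-\varphi[\bot]$ for $s\in V$.

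Sorting the edges and merging components from heavy to light yields the stage graphs
with $\Ot(m)$ operations. It also yields an order of the vertices in which every part
of every $\Part_j$ is an interval. With a balanced tree of partial sums, each interval
sum and each update of $\rho$ takes $O(\log\nu)$ additions. Additions to $\varphi$ are
recorded at the ends of the intervals and accumulated after the last stage. The
sequence of operations does not depend on $y$. Since the windows have total size at
most $2\nu$, we obtain a linear circuit of size $\Ot(m)$.

\subsubsection{The Error.}
Let $d=b-\Lap\varphi-\rho$. We show by induction that before stage $j$, and for
$j=J+1$ at the end,
\begin{enumerate}[(a)]
\item $\varphi$ is constant on each part of $\Part_j$,
\item $\rho$ sums to zero on each part of $\Part_j$, and
\item $\|d\|_1\le(j-1)\cdot24\nu^3\|b\|_1/\kappa$.
\end{enumerate}
This is clear for $j=1$. Stage $j$ establishes (a) for $j+1$ by construction. Step~4
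establishes (b) on the nodes. Every other part of $\Part_{j+1}$ is also a part of
$\Part_j$, and $\rho$ is unchanged on it. It remains to prove (c).

We first bound $\rho$ at the start of the stage. By (a), each set $S$ in
Lemma~\ref{lem:level} is a union of parts of $\Part_j$. By (b), the sum of
$\Lap\varphi$ over $S$ equals that of $b-d$. So
$f_e|\nabla_e\varphi|\le\|b-d\|_1$ for every edge, and
$\|\Lap\varphi\|_1\le\nu\|b-d\|_1$. Since (c) implies $\|d\|_1\le\|b\|_1$, the number
$\alpha=\|\rho\|_1$ satisfies
\begin{equation}\label{eq:alpha}
  \alpha\le(\nu+1)\|b-d\|_1\le3\nu\|b\|_1 .
\end{equation}

Next we bound $\psi$. Let $\psi^*=F_j^{-1}\hat\rho$ and
$\mathcal E=\hat\rho^\T\psi^*=(\psi^*)^\T F_j\psi^*$. If a part of $\Part_j$ is split in
$\Part_{j+1}$, then all its pieces are nodes, and they are connected by window edges of
weight at least $\theta_j$. By~\eqref{eq:energy} and the Cauchy--Schwarz inequality
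along a path, $\psi^*$ varies by at most $\sqrt{2\nu\mathcal E/\theta_j}$ over these
pieces. By (b), $\hat\rho$ sums to zero over them, and it vanishes on nodes that are
unsplit parts. Hence $\mathcal E\le\alpha\sqrt{2\nu\mathcal E/\theta_j}$, that is,
$\mathcal E\le2\nu\alpha^2/\theta_j$. Using~\eqref{eq:energy} again,
\[
  \gamma_j\|\psi^*\|_2\le\sqrt{2\gamma_j\mathcal E}\le4\nu\alpha/\kappa .
\]
The vector $\zeta=F_j\psi-\hat\rho$ has $\|\zeta\|_1\le\alpha/\kappa$, and
$\psi=\psi^*+F_j^{-1}\zeta$. Therefore
\begin{equation}\label{eq:psi}
  \gamma_j\|\psi\|_\infty\le(4\nu+2)\alpha/\kappa\le5\nu\alpha/\kappa .
\end{equation}

Steps 2 and 3 change $d$ by a vector of $1$-norm at most
$\sum_e|f_e-\hat f_e|\,|\nabla_e\psi|$. Only edges between different parts of
$\Part_{j+1}$ contribute, so by~\eqref{eq:weights} this sum is at most
$\gamma_j\|\psi\|_\infty$. After step~3, the sum of $\rho$ on a node $C$ is
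$(\hat\rho-\Lap_j\psi)[C]=\gamma_j\psi[C]-\zeta[C]$. Step~4 thus changes $d$ by at most
$\nu\gamma_j\|\psi\|_\infty+\alpha/\kappa$. By~\eqref{eq:psi},~\eqref{eq:alpha}, and
$\nu\ge2$, the total change is at most
\[
  \big(5\nu(\nu+1)+1\big)\frac{\alpha}{\kappa}\le\frac{8\nu^2\alpha}{\kappa}
  \le\frac{24\nu^3\|b\|_1}{\kappa}.
\]
This proves (c).

At the end, (b) gives $\rho=0$, so $\Lap\varphi=b-d$. Shifting $\varphi$ by a constant
does not change $\Lap\varphi$. We conclude that
\[
  \|LZy-y\|_1\le\|d\|_1\le\frac{48\nu^4}{\kappa}\,\|y\|_1\le\frac{\|y\|_1}{2\nu},
\]
which completes the proof of Proposition~\ref{prop:inverse}. \qed

\end{document}
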